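# RaPID: Learning Arbitrary Linear Dynamical Systems from One Confounded Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear dynamical system of order $r$ is described by $O(r)$ parameters. Yet the known polynomial-time guarantees for learning it from one partially observed trajectory also depend on stability, conditioning or system norms. We show that the order alone suffices. We consider a system with one Gaussian input and one output, an arbitrary transition matrix and an arbitrary noise covariance. The output may contain a hidden sum of $r$ complex exponentials with arbitrary frequencies and amplitudes. This sum and the initial state may be chosen after seeing the input and the noise. We introduce **Ra**tional **P**eeling for **Id**entification (`RaPID`), which is based on linear programming in the frequency domain. From $n$ observations, it estimates the transfer function and the noise spectrum with truncated squared error $O(r\log^8 n/n)$, measured relative to the noise level at each frequency. The constant is universal, and the bound covers marginally stable and explosive systems. No estimator has worst-case error below order $r/n$. For non-explosive systems, we also estimate the Markov parameters without observability or controllability assumptions.

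**KEYWORDS:** Linear dynamical systems, system identification, hidden confounding, rational regression, minimax rates

## 1 Introduction and Related Work

Linear dynamical systems are basic models in control, econometrics and sequence modelling. Learning one from a single trajectory is difficult because its state is hidden. The state is correlated with past inputs, may never forget them, and may be far larger than the noise. Unmodelled trends and oscillations cause the same difficulty.

Classical asymptotic theory indicates what to aim for. For a fixed stable system and white input, prediction error methods estimate the frequency response with variance roughly $r/n$ times the noise spectrum (Ljung, 1985). This statement is not uniform over systems, and the estimator solves a non-convex problem. We ask whether a polynomial-time method attains this accuracy for all systems of order $r$ at once.

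To our knowledge, this question has been open. Hardt et al. (2018) analyse gradient descent under a condition on the characteristic polynomial. Spectral filtering requires a symmetric transition matrix or pays for the conditioning of its eigenvectors (Hazan et al., 2017, 2018). Oymak and Ozay (2019) and Sarkar et al. (2021) assume strict stability. Lee (2022) asks for rates governed by the order rather than the memory length and obtains the squared rate $\tilde O(r/n)$. His result is the closest to ours; it concerns stable systems and involves system norms.

Beyond stability, Simchowitz et al. (2019) learn Markov parameters of marginally stable systems, with bounds in terms of strong observability or phase rank. Bakshi et al. (2023) recover the system matrices under bounds on observability and controllability, and show that this target requires such bounds. Explosive systems have been treated with a fully observed state (Sarkar and Rakhlin, 2019) or with many trajectories (Zheng and Li, 2021). None of these identification results lets a disturbance depend on future inputs.

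Two other lines of work concern the hidden oscillations. Ostrovskii (2024) efficiently denoises arbitrary solutions of linear recurrences in white noise, in a model without input or process noise. Schur and Peters (2024) estimate an instantaneous effect under a confounder that is sparse in a known basis, by treating confounded frequencies as outliers. We also treat exceptional frequencies as outliers. Our confounder, however, generally affects every Fourier coefficient, by an amount that has no a priori bound.

We answer the question affirmatively, up to logarithmic factors, for a truncated loss. Some truncation is unavoidable. We use several known tools:

- the exact frequency-domain form of the transient (Pintelon et al., 1997);
- local polynomial and local rational models (Schoukens et al., 2009; McKelvey and Guérin, 2012);
- convex rational fitting with a nonnegative denominator (Sou et al., 2008);
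- error-locating polynomials (Welch and Berlekamp, 1986);
- the selection rule of Lepski (1990).

The main obstacle is a circularity. Removing the hidden state down to the noise level requires knowing that level, which can vary across frequencies by a factor exponential in $r$. Measuring the noise level requires removing the hidden state first. Our new ingredient is a multiscale procedure that alternates between these tasks and gives up only $\tilde O(r)$ frequencies.

Section 2 presents the model and the method. Section 3 analyses its two stages, and Section 4 states the main results. All proofs are in the appendix.

## 2 Rational Representation of a Trajectory

**Setting 1.** Let $r\ge1$, $A\in\mathbb R^{r\times r}$, $b,c\in\mathbb R^r$ and $b_0\in\mathbb R$. For $t=0,\dots,n-1$, let
$$x_{t+1}=Ax_t+bu_t+\eta_t,\qquad y_t=c^\top x_t+b_0u_t+\nu_t+h_t .$$
The inputs $u_t$ are i.i.d. $\mathcal N(0,1)$. The vectors $(\eta_t,\nu_t)$ are i.i.d. $\mathcal N(0,\Sigma)$ and independent of the inputs. The confounder $h$ satisfies, for some $(\alpha_0,\dots,\alpha_r)\neq0$,
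$$\sum_{j=0}^r\alpha_jh_{t+j}=0\qquad(0\le t<n-r).$$
The quantities $x_0$, $\alpha$ and $h$ may depend on all inputs and noise variables. We know $r$ and observe $(u_t,y_t)_{t<n}$.

The recurrence covers polynomial trends and damped, undamped or growing oscillations, with no separation between frequencies. Our targets are the transfer function and the noise spectrum,
$$G(z):=b_0+c^\top(zI-A)^{-1}b,\qquad \Phi(z):=F(z)\Sigma F(1/z)^\top,$$
where $F(z):=(c^\top(zI-A)^{-1},\,1)$. These rational functions are defined whatever the eigenvalues of $A$ are. We assume only that $\Phi\not\equiv0$.

**Definition 1 (Loss).** With all functions evaluated at $e^{i\omega}$, let
$$\mathcal L(\hat G,\hat\Phi):=\frac1\pi\int_0^\pi\min\Big\{1,\ \frac{|\hat G-G|^2}{\Phi}+\Big(\frac{\hat\Phi}{\Phi}-1\Big)^2\Big\}\,d\omega .$$

We write $L:=\log n$, and $C$ for universal constants that may change from line to line. By discarding at most half of the data, we assume that $n=2N$ is a power of two. For $0\le k<N$, define
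$$\omega_k:=\frac{\pi(k+1/2)}N,\quad z_k:=e^{i\omega_k},\quad U_k:=\frac1{\sqrt n}\sum_tu_tz_k^{-t},\quad Y_k:=\frac1{\sqrt n}\sum_ty_tz_k^{-t}.$$

A rational function has *degree at most $d$* if it is a ratio of complex polynomials of degree at most $d$. Its *singularities* are its zeros and poles in $\mathbb C$, counted with multiplicity; the zero function has none. An index $k$ is *clear* for a function if $z_k$ has distance at least $1/N$ from all its singularities. The $z_k$ are at least $2/N$ apart, so each singularity prevents at most one index from being clear.

We call $k$ *regular* if it is clear for $\Phi$ and $z_k$ is a root of neither $\det(zI-A)$ nor $\alpha(z):=\sum_j\alpha_jz^j$. At most $6r$ indices are irregular.

**Lemma 1.** *There are deterministic $\sigma_k>0$, random variables $\xi_k$ and a random rational function $T$ of degree at most $2r$ with the following properties. The variables $U_0,\dots,U_{N-1},\xi_0,\dots,\xi_{N-1}$ are i.i.d. standard complex Gaussian. For all regular $k$, we have $\sigma_k^2=\Phi(z_k)$ and*
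$$Y_k=G(z_k)U_k+T(z_k)+\sigma_k\xi_k .\tag{1}$$
*The functions $G$ and $\Phi$ have degree at most $2r$.*

Equation (1) is a regression model with a few outliers. The term $T$ may be arbitrarily large and may depend on both $U$ and $\xi$.

### 2.1 `RaPID`: Rational Peeling for Identification

The *blocks of level $j$* are the $2^j$ equal intervals that partition $[0,\pi)$. We identify a block $I$ with the set of the $|I|=\ell_j:=N/2^j$ indices $k$ for which $\omega_k\in I$. For $v\in\mathbb C$, let $|v|_\square:=\max\{|\mathrm{Re}\,v|,|\mathrm{Im}\,v|\}$.

**Definition 2.** Let $S$ be a set of indices with responses $\rho_k\in\mathbb C$ and tolerances $w_k>0$. The linear program $\mathrm{Fit}(S,\rho,w,d)$ asks for trigonometric polynomials $q,a_1,a_2$ of degree at most $d$, with $q$ real-valued, such that $\sum_{k\in S}q(z_k)=1$ and
$$|q(z_k)\rho_k-a_1(z_k)U_k-a_2(z_k)|_\square\le w_k\,q(z_k)\qquad(k\in S).$$
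It returns $(g,\tau,q)$, where $g:=a_1/q$ and $\tau:=a_2/q$.

The *residuals* of such a triple are $Y_k-g(z_k)U_k-\tau(z_k)$, set to zero where $q(z_k)=0$.

Let $\gamma:=2^{-17}$, $\Lambda_j:=e^{\gamma\ell_j}$ and $D:=\lceil C_1rL^2\rceil$. Let $J$ be the last level with $\gamma\ell_J\ge L$. Then $\Lambda_j\ge n$ for $j\le J$, and $\Lambda_J\le n^2$. The universal constants $C_1,C_2,C_3$ are fixed in the proofs.

**Algorithm 1 (`Peel`).** Start from $(g_0,\tau_0,q_0):=(0,0,1)$. For $j=0,\dots,J$:

1. Let $\rho$ be the residuals of $(g_j,\tau_j,q_j)$.
2. For each block $I$ of level $j$, let $\theta_I$ be the smallest candidate $\theta$ for which $\mathrm{Fit}(I,\rho,\theta,\ell_j/512)$ is feasible, and set $w_I:=\Lambda_j^8\theta_I$.
   - For $j=0$, the candidates are $\Lambda_0^{-i}\max_k|Y_k|$ with $i=0,1,2,\dots$
   - For $j\ge1$, they are $\Lambda_j^{-i}w_{I'}$ with $-1\le i\le30$, where $I'$ is the parent of $I$. If $w_{I'}=\infty$ or no candidate is feasible, set $w_I:=\infty$.
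3. Put $w_k:=w_I$ for $k\in I$. Let $S_j$ be the set of multiples $k$ of $512$ with $w_k<\infty$.
4. Let $(g_{j+1},\tau_{j+1},q_{j+1})$ be any solution of $\mathrm{Fit}(S_j,Y,w,D)$.

Return the last triple $(g,\tau,q)$.

Step 2 measures the noise level locally. Step 4 uses these measurements to fit the whole trajectory more accurately.

For the second stage, let $p:=\lceil60L\rceil$, and let $\ell_*$ be the smallest power of two above $C_2L^4$.

**Algorithm 2 (`Smooth`).** Let $\rho$ be the residuals of $(g,\tau,q)$.

1. For each block $I$ with $|I|\ge\ell_*$, fit $\rho_k\approx\hat g_I(\omega_k)U_k+\hat\tau_I(\omega_k)$ on $I$ by least squares over complex polynomials of degree at most $p$. Call the resulting residuals $e_{I,k}$.
2. Let $\hat\phi_I$ be the least squares polynomial of degree at most $p$ for the values $|e_{I,k}|^2$.
3. For a frequency $\omega$, let $I_0\subset I_1\subset\cdots$ be these blocks that contain $\omega$. Put $\hat s^2:=\ell_*^{-1}\sum_k|e_{I_0,k}|^2$ and $R_i:=C_3L^2/\sqrt{|I_i|}$.
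4. Choose the largest $i$ with $|\hat g_{I_i}(\omega)-\hat g_{I_{i'}}(\omega)|\le2\hat sR_{i'}$ for all $i'\le i$. Return $\hat G:=g+\hat g_{I_i}$ at $\omega$.
5. Choose the largest $i$ with $|\hat\phi_{I_i}(\omega)-\hat\phi_{I_{i'}}(\omega)|\le2\hat s^2R_{i'}$ for all $i'\le i$. Return $\hat\Phi:=\max\{\hat\phi_{I_i},0\}$ at $\omega$.

`RaPID` runs `Peel` and then `Smooth`. If `Peel` fails, we define both estimates to be zero.

## 3 Theoretical Guarantees for Rational Regression

The analysis rests on three facts. First, the linear program tolerates outliers at the cost of one degree each.

**Lemma 2.**

(i) *A solution of $\mathrm{Fit}(S,\rho,w,d)$ gives $g,\tau$ of degree at most $2d$, and $q$ has at most $2d$ zeros on the unit circle. For $k\in S$ with $q(z_k)\ne0$, we have $|\rho_k-g(z_k)U_k-\tau(z_k)|\le\sqrt2\,w_k$.*

(ii) *Let $f,f'$ have degree at most $d_1$, and let $E\subsetneq S$ satisfy $2d_1+|E|\le d$. Suppose that $f$ and $f'$ are finite at $z_k$ and $|\rho_k-f(z_k)U_k-f'(z_k)|\le w_k$ for all $k\in S\setminus E$. Then the program is feasible.*

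Second, a rational function is simple on most blocks, whatever its size. For a block $I$ of length $\delta=\pi|I|/N$ with midpoint $\omega_I$, put $z_I:=e^{i\omega_I}$. Define
$$\mathrm{load}_f(I):=\sum_{\zeta}\min\{1,\ \delta/|\zeta-z_I|\},$$
where the sum runs over the singularities of $f$.

**Lemma 3.** *Let $f$ have degree at most $d$, let $m:=\mathrm{load}_f(I)$, and let $v\ge0$ be an integer.*

(i) *The loads of the blocks of any one level sum to at most $CdL$.*

(ii) *All but at most $m$ indices of $I$ are clear for $f$. Clear indices $k,k'\in I$ satisfy $|f(z_k)|\le n^{8m}|f(z_{k'})|$.*

(iii) *Some $f_I$ of degree at most $v+2m$ satisfies $|f_I-f|\le e^{4m}2^{-v}|f|$ at all clear indices of $I$.*

(iv) *If $m<1/16$, then $|f(z_I)|/e\le|f(e^{i\omega})|\le e|f(z_I)|$ on $I$. Moreover, some polynomial in $\omega$ of degree at most $v$ is within $e\,2^{-v}|f(z_I)|$ of $f(e^{i\omega})$ on $I$.*

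Third, a rational model can closely reproduce only a few noise values. This is why the confounder may depend on the data.

**Lemma 4.** *Let $n\ge1000$, and let $\xi_k$ be at most $n$ independent standard complex Gaussians. Let $P_k,Q_k$ be fixed polynomials of degree at most $4$ on $\mathbb C^m$. With probability at least $1-n^{-6m}$, for every $\vartheta\in\mathbb C^m$, fewer than $8m$ indices satisfy*
$$Q_k(\vartheta)\ne0,\qquad|\xi_k|\le n,\qquad|\xi_k-P_k(\vartheta)/Q_k(\vartheta)|\le n^{-2}.$$

For the rest of this section, assume $n\ge C_0rL^8$ for a sufficiently large universal $C_0$.

### 3.1 Guarantees for `Peel`

Given $(g,\tau,q)$, we call $k$ an *anchor* if it is regular and
$$\max\{|(G-g)(z_k)|,\ |(T-\tau)(z_k)|\}\le n^{34}\sigma_k .$$

**Proposition 1.** *With probability at least $1-n^{-2}$, `Peel` returns a triple, and the blocks of level $J$ without an anchor contain at most $CrL^5$ indices in total.*

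Thus `Peel` reduces an arbitrary signal-to-noise ratio to a polynomial one. By Lemma 3(iv), local polynomials of degree $O(L)$ can represent what is left.

### 3.2 Guarantees for `Smooth`

**Proposition 2.** *With probability at least $1-n^{-2}$, whenever the conclusion of Proposition 1 holds, the output of `Smooth` satisfies $\mathcal L(\hat G,\hat\Phi)\le CrL^8/n$.*

## 4 Guarantees for `RaPID`

**Theorem 1 (Convergence of `RaPID`).** *There is a universal constant $C$ such that, for all $n\ge2$ and every instance of Setting 1, with probability at least $1-1/n$,*
$$\mathcal L(\hat G,\hat\Phi)\le C\,\frac{r\log^8n}{n}.$$

If $n\ge C_0rL^8$, this follows from Propositions 1 and 2. Otherwise it holds because $\mathcal L\le1$.

We count operations in real arithmetic and treat linear programming as a polynomial-time primitive. `Peel` solves $O(n)$ programs with $O(n)$ variables and constraints, apart from the search at level $0$. On the event of Proposition 1, that search takes $O(1+n^{-1}\log(1+\kappa))$ further programs, where $\kappa$ is the ratio of $\max_k|Y_k|$ to the largest regular $\sigma_k$. `Smooth` solves $O(n)$ least squares problems.

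The rate is optimal up to the logarithmic factor, even without computational constraints.

**Theorem 2 (Lower bound).** *For every estimator, there is an instance of Setting 1 with $h=0$, $x_0=0$, nilpotent $A$ and $\Phi\equiv1$ on which $\mathbb E\,\mathcal L\ge\min\{1,r/n\}/96$.*

Hence, in this loss, instability, poor conditioning, coloured noise and a data-dependent confounder together cost at most a polylogarithmic factor. Appendix B.2 shows that without truncation no finite bound is possible.

The truncation can be removed for bounded systems. If $|G|^2,\Phi\le B^2$ on the unit circle, projecting $\hat G$ onto the disc of radius $B$ gives $\pi^{-1}\int_0^\pi|\hat G-G|^2\le4B^2\mathcal L$. This has the order of the rate of Lee (2022).

### 4.1 Example: Marginally Stable Systems

Write $G(z)=\sum_{j\ge0}\beta_jz^{-j}$, so that $\beta_0=b_0$ and $\beta_j=c^\top A^{j-1}b$ are the Markov parameters. Let $O(z)=\sum_{j\ge0}o_jz^{-j}$ be the rational function with $o_0>0$, no zeros or poles in $|z|>1$, and $|O|^2=|G|^2+\Phi$ on the unit circle. It exists by the Fejér–Riesz theorem. Put $\Gamma_K^2:=\sum_{j<K}o_j^2$. For stable $A$, this is the mean squared error of the best $K$-step forecast of the stationary, unconfounded output from its own past.

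**Corollary 1.** *Assume Setting 1 and that $A$ has spectral radius at most $1$. Let $\epsilon_n:=L^5\sqrt{r/n}+L^{10}r^2/n$, and assume $K\epsilon_n\le c_0$ for a small universal $c_0$. Explicit integral transforms of $(\hat G,\hat\Phi)$ give estimates such that, with probability at least $1-1/n$,*
$$\Big(\sum_{j<K}|\hat\beta_j-\beta_j|^2\Big)^{1/2}\le CK\epsilon_n\Gamma_K .$$

For fixed $K$ and fixed accuracy relative to $\Gamma_K$, it therefore suffices to have $\tilde O(r^2)$ observations. No condition on observability, controllability, phase rank or Jordan structure is needed. We do not claim that the dependence on $K$ and $r$ is optimal here.

### 4.2 Example: ARMA Processes with Hidden Oscillations

If there is no input, one can simulate $u$ and apply Theorem 1 with $G=0$. This estimates the spectrum of every Gaussian ARMA$(r,r)$ process at the truncated relative rate $\tilde O(r/n)$. The process may have unit roots on either side, and it may be observed with an unknown trend and unknown sinusoids.

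## 5 Summary and Future Work

The frequency response and noise spectrum of every system in Setting 1 can be learned efficiently at a rate that depends only on the order. This rate is minimax optimal up to logarithms.

Several questions remain. We have not optimised the constants or the power of the logarithm, and a practical method would need both to be much smaller. Our analysis uses Gaussian variables and a white input, so closed-loop data are not covered. With several inputs and outputs, Theorem 1 applies to each pair if the other inputs are counted as noise, but this need not be optimal. Finally, `RaPID` returns functions rather than a state-space model of order $r$.

## A Proofs

### A.1 Classical Results

**Sign patterns** (Warren, 1968; Goldberg and Jerrum, 1995). If $s\ge v$, then $s$ real polynomials of degree at most $d$ in $v$ variables realise at most $(8eds/v)^v$ sign vectors in $\{-,0,+\}^s$.

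**Matrix Chernoff bound** (Tropp, 2012). Let $M_k$ be independent positive semidefinite $d\times d$ matrices with $\|M_k\|\le R$ and $\sum_k\mathbb EM_k\succeq\mu I$. Then $\sum_kM_k\succeq\mu I/2$ with probability at least $1-de^{-\mu/(8R)}$.

**Markov brothers' inequality.** A polynomial $f$ of degree at most $p$ on an interval of length $\delta$ satisfies $\|f'\|_\infty\le2p^2\|f\|_\infty/\delta$.

**Kolmogorov's inequality.** The conjugate function $\tilde f$ of an integrable function $f$ on the circle satisfies $|\{|\tilde f|>t\}|\le C\|f\|_1/t$.

### A.2 Proof of Lemma 1

Let $z=z_k$, so that $z^n=-1$. Write $\hat x:=n^{-1/2}\sum_{t<n}x_tz^{-t}$, and likewise for the other sequences. Transforming the state equation gives
$$(zI-A)\hat x=b\hat u+\hat\eta+n^{-1/2}z(x_0+x_n).$$

In $\alpha(z)\sum_{t<n}h_tz^{-t}$, the coefficient of $z^{-s}$ vanishes for $0\le s<n-r$. The remaining powers have $-r\le s<0$ or $n-r\le s<n$, and in the latter case $z^{-s}=-z^{n-s}$. Hence $\alpha(z)\hat h=P(z)$ for a polynomial $P$ of degree at most $r$ that does not depend on $k$. Define
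$$T(z):=n^{-1/2}z\,c^\top(zI-A)^{-1}(x_0+x_n)+P(z)/\alpha(z).$$
For regular $k$, we obtain $Y_k=G(z_k)U_k+T(z_k)+F(z_k)(\hat\eta,\hat\nu)$. The degree bounds follow from Cramer's rule.

For $k,l<N$, we have $\sum_t(z_k/z_l)^{-t}=n\mathbf 1\{k=l\}$ and $\sum_t(z_kz_l)^{-t}=0$. The transforms of the inputs and the noise are therefore independent circular Gaussians. If $z_k$ is not an eigenvalue of $A$ and $\Phi(z_k)>0$, put $\sigma_k:=\Phi(z_k)^{1/2}$ and $\xi_k:=F(z_k)(\hat\eta,\hat\nu)/\sigma_k$. Otherwise, put $\sigma_k:=1$ and draw $\xi_k$ independently. ∎

### A.3 Proof of Lemma 2

The normalisation gives $q\not\equiv0$, and the constraints give $q(z_k)\ge0$ on $S$. Part (i) follows by dividing by $q(z_k)$ and noting that $z^dq$, $z^da_1$ and $z^da_2$ are polynomials of degree at most $2d$.

For (ii), let $\lambda$ be the product of $\prod_{k\in E}(z-z_k)$ and the reduced denominators of $f$ and $f'$. Then $\lambda$, $\lambda f$ and $\lambda f'$ are polynomials of degree at most $d$. On the unit circle, set
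$$q:=\bar\lambda\lambda,\qquad a_1:=\bar\lambda\cdot(\lambda f),\qquad a_2:=\bar\lambda\cdot(\lambda f').$$
For $k\in E$, both sides of the constraint vanish. For $k\in S\setminus E$, we have $q(z_k)>0$ and the constraint holds by assumption. Rescaling gives the normalisation. ∎

### A.4 Proof of Lemma 3

We may assume $f\not\equiv0$.

(i) Fix a singularity $\zeta$, and let $I_0$ minimise $|\zeta-z_{I_0}|$. A block $I$ that is $i$ positions away satisfies $|\zeta-z_I|\ge|z_I-z_{I_0}|/2\ge i\delta/\pi$. So $\zeta$ contributes at most $1+2\pi\sum_{i\le N}1/i\le CL$.

(ii) The arc of $I$ lies within $\delta/2$ of $z_I$. A singularity within $1/N\le\delta/2$ of this arc contributes $1$ to the load, which proves the first claim.

Write $f=f_1f_2$, where $f_1$ collects the factors $(z-\zeta)^{\pm1}$ with $|\zeta-z_I|\le2\delta$. There are at most $2m$ of these. For any other $\zeta$ and $|z-z_I|\le\delta$,
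$$\Big|\frac{z-\zeta}{z_I-\zeta}-1\Big|\le\frac{\delta}{|z_I-\zeta|}\le\frac12 .$$
Since $|\log|1+x||\le2|x|$ for $|x|\le1/2$, it follows that
$$e^{-2m}\le|f_2(z)/f_2(z_I)|\le e^{2m}\qquad(|z-z_I|\le\delta).\tag{2}$$
At clear indices of $I$, each $|z_k-\zeta|$ occurring in $f_1$ lies in $[1/N,8]$. The ratio in (ii) is thus at most $(8N)^{2m}e^{4m}\le n^{8m}$.

(iii) Let $P$ be the Taylor polynomial of $f_2$ of degree $v$ at $z_I$. By (2) and Cauchy's estimates, on the arc of $I$,
$$|P-f_2|\le e^{2m}2^{-v}|f_2(z_I)|\le e^{4m}2^{-v}|f_2|.$$
Take $f_I:=f_1P$.

(iv) For complex $\omega$ with $|\omega-\omega_I|\le\delta\le\pi$, we have $|e^{i\omega}-z_I|\le e^\delta-1\le8\delta$. All singularities are farther than $16\delta$ from $z_I$. As for (2), we obtain $|\log|f(e^{i\omega})/f(z_I)||\le16m<1$ on this disc. Apply Cauchy's estimates in the variable $\omega$. ∎

### A.5 Proof of Lemma 4

We may assume $m\le n$. Tile $[-2n,2n]^2\subset\mathbb C$ by squares of side $n^{-2}$. For each $k$ and each grid coordinate $x$, consider
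$$|Q_k|^2,\qquad\mathrm{Re}(P_k\bar Q_k)-x|Q_k|^2,\qquad\mathrm{Im}(P_k\bar Q_k)-x|Q_k|^2.$$
These are at most $10n^4$ polynomials of degree at most $8$ in $2m$ real variables. They realise at most $(870n^4)^{2m}\le n^{10m}$ sign vectors.

For each $k$, the sign vector determines a closed square containing $P_k/Q_k$, whenever this ratio is defined and lies in the tiled region. The probability that $\xi_k$ is within $n^{-2}$ of a given square is at most $9n^{-4}/\pi\le3n^{-4}$. A union bound over sign vectors and sets of $8m$ indices bounds the failure probability by $n^{10m}n^{8m}(3n^{-4})^{8m}\le n^{-6m}$. ∎

### A.6 Proof of Proposition 1

Write $\tilde G_j:=G-g_j$ and $\tilde T_j:=T-\tau_j$. Both have degree at most $2D+2r\le3D-1$.

**Step 0: the event.** With probability at least $1-n^{-2}$, we have $|U_k|,|\xi_k|\le n$ for all $k$, and the following two statements hold. In both, we count only indices at which all functions are finite.

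(P1) For every $f$ of degree at most $6D$, fewer than $112D$ indices satisfy $|U_k+f(z_k)|\le n^{-2}$.

(P2) Take any $M$ blocks of a level $j\le J$, any $f,f'$ of degree at most $3D-1$, and for each of these blocks any $f_I,f_I'$ of degree at most $\ell_j/256$. Then fewer than $96D+M\ell_j/4$ indices in these blocks satisfy
$$|\sigma_k\xi_k+(f+f_I)(z_k)U_k+(f'+f'_I)(z_k)|\le n^{-2}\sigma_k .$$

Both follow from Lemma 4, with the coefficients of all numerators and denominators as parameters. For (P1), take $m=14D$. For (P2), condition on $U$ and bring the four fractions to a common denominator. The numerator and denominator then have degree $4$ in at most $m=12D+M\ell_j/32$ parameters. For each $M$, there are at most $n^{M+1}$ choices of level and blocks, so the failure probabilities $n^{-6m}$ sum to less than $n^{-3}$.

The rest of the proof is deterministic.

**Step 1: good blocks.** At level $j$, abbreviate $\ell:=\ell_j$, $\Lambda:=\Lambda_j$ and $\mu:=\gamma\ell/L\ge1$. Then $\Lambda=n^\mu$. Let $\sigma_I^-$ and $\sigma_I^+$ be the minimum and maximum of $\sigma_k$ over the regular $k\in I$. We call a block $I$

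- *flat* if $\mathrm{load}_\Phi(I)\le\mu$ and $I$ has at most $\mu$ irregular indices;
- *safe* if $w_I\ge n\sigma_k$ for all regular $k\in I$;
- *good* if it is flat and safe, and $w_I\le\Lambda^{15}\sigma_I^-$.

By Lemma 3(i), the blocks that are not flat contain at most $C'rL^2$ indices, where $C'$ does not depend on $C_1$. By Lemma 3(ii), flat blocks satisfy
$$\sigma_I^+\le\Lambda^4\sigma_I^-.\tag{3}$$

We prove the following statement by induction, for a universal $C''$.

$(\mathrm H_j)$ The algorithm defines the weights of level $j$, and the blocks of that level that are not good contain at most $C''(j+1)DL^2$ indices.

This bound is at most $CrL^5\le N/2$.

**Step 2: few blocks are unsafe.** Suppose that $M$ flat blocks of level $j$ are unsafe. For such a block, $\Lambda^8\theta_I<n\sigma_I^+$. By (3) and $\Lambda\ge n$, this gives $\sqrt2\,\theta_I\le n^{-2}\sigma_I^-$.

Let $(g_I,\tau_I,q_I)$ solve the local program at tolerance $\theta_I$. By (1) and Lemma 2(i),
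$$|\sigma_k\xi_k+(\tilde G_j-g_I)(z_k)U_k+(\tilde T_j-\tau_I)(z_k)|\le n^{-2}\sigma_k$$
at every regular $k\in I$ where $q_I$ and $q_j$ do not vanish. In total, this gives at least
$$M(\ell-\mu-\ell/256)-2D\ge3M\ell/4-2D$$
indices. By (P2), $M\ell<196D$. Hence the unsafe blocks contain at most $196D+C'rL^2$ indices. This bound does not grow with $j$.

**Step 3: the global fit.** Assume $(\mathrm H_j)$. Let $E$ consist of the indices in $S_j$ that are irregular or lie in an unsafe block. Exactly one in $512$ indices of each block is a multiple of $512$. For a sufficiently large $C_1$, Step 2 therefore gives
$$|E|+4r\le10r+\frac{196D+C'rL^2}{512}\le D.$$
Moreover, $|S_j|\ge N/1024>|E|$ by $(\mathrm H_j)$. On $S_j\setminus E$, equation (1) gives $|Y_k-G(z_k)U_k-T(z_k)|\le n\sigma_k\le w_k$. By Lemma 2(ii), the global program is feasible.

Write $\tilde G:=\tilde G_{j+1}$ and $\tilde T:=\tilde T_{j+1}$. We call $k$ *usable* if it lies in $S_j$ and in a good block, and if

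- $k$ is regular and $q_{j+1}(z_k)\ne0$;
- $k$ is clear for $\tilde G$ and $\tilde T$;
- either $\tilde G\equiv0$ or $|U_k+(\tilde T/\tilde G)(z_k)|>n^{-2}$.

By the degree bounds and (P1), these three conditions exclude at most $CD$ indices.

At a usable index, Lemma 2(i) and safety give $|\tilde GU_k+\tilde T|\le\sqrt2w_k+n\sigma_k\le3w_k$. Hence $|\tilde G|\le3n^2w_k$ and $|\tilde T|\le3w_k+3n^3w_k$, so that
$$|\tilde G(z_k)|,\ |\tilde T(z_k)|\le n^4w_k.\tag{4}$$

**Step 4: the base case.** The single block of level $0$ is flat because $6r\le\mu$. Apply Lemma 2(ii) to $(G,T)$, with the irregular indices as outliers. It shows that the tolerance $n\sigma_I^+$ is feasible. The first candidate is also feasible, with constant $q$ and $a_1=a_2=0$.

The argument of Step 2 shows that no $\theta<\Lambda^{-8}n\sigma_I^+$ is feasible, since $N>196D$. So the search stops within the number of steps stated in Section 4, and the block is safe. Finally, $\theta_I\le\Lambda n\sigma_I^+$, and (3) shows that the block is good. This proves $(\mathrm H_0)$.

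**Step 5: the induction step.** Let $1\le j\le J$ and assume $(\mathrm H_{j-1})$. Step 3 provides $(g_j,\tau_j,q_j)$ and its usable indices. Consider a block $I$ of level $j$ with a good parent $I'$, and suppose that

(a) $I$ is flat and safe;

(b) $I$ contains a usable index;

(c) the loads of $\tilde G_j$ and $\tilde T_j$ on $I$ are at most $\mu$, and $q_j$ vanishes at no more than $\mu$ indices of $I$.

By Steps 1–3 and Lemma 3(i), the children of good blocks that violate one of these conditions contain at most $CDL^2$ indices. It therefore suffices to show that $I$ is good.

Since $\Lambda_{j-1}=\Lambda^2$, goodness of the parent gives
$$n\sigma_I^+\le w_{I'}\le\Lambda^{30}\sigma_I^-.\tag{5}$$
By (4), $|\tilde G_j|$ and $|\tilde T_j|$ are at most $\Lambda^{34}\sigma_I^-$ at the usable index. By Lemma 3(ii), they are at most $\Lambda^{42}\sigma_I^-$ at all indices of $I$ that are clear for both.

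Apply Lemma 3(iii) with $v:=\lceil65\gamma\ell\rceil$, so that $2^{-v}\le\Lambda^{-45}$. We obtain $f,f'$ of degree at most $v+2\mu$ such that, at these indices,
$$|\tilde G_j-f|\,|U_k|+|\tilde T_j-f'|\le(n+1)e^{4\mu}\Lambda^{-3}\sigma_I^-\le\sigma_I^-.$$
At most $4\mu$ indices of $I$ are irregular, zeros of $q_j$, or not clear for both functions. At all others, (1) gives
$$|\rho_k-f(z_k)U_k-f'(z_k)|\le2n\sigma_I^+.$$
We have $2(v+2\mu)+4\mu\le140\gamma\ell\le\ell/512$. By Lemma 2(ii), every tolerance of at least $2n\sigma_I^+$ is feasible.

By (5), the largest candidate is at least $2n\sigma_I^+$ and the smallest is at most $\sigma_I^-$. Consecutive candidates differ by the factor $\Lambda$, so $\theta_I\le2n\Lambda\sigma_I^+$. With (3), this yields $w_I\le\Lambda^{15}\sigma_I^-$. Thus $I$ is good, and $(\mathrm H_j)$ holds.

**Step 6: conclusion.** Apply Step 3 with $j=J$. By (4) and $\Lambda_J\le n^2$, every usable index is an anchor. The good blocks without a usable index contain at most $512\cdot CD$ indices. Together with $(\mathrm H_J)$, this proves the proposition. ∎

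### A.7 Proof of Proposition 2

All blocks in this proof have $\ell:=|I|\ge\ell_*$. Norms are taken over the indices of $I$. Write $\tilde G:=G-g$ and $\tilde T:=T-\tau$.

**Step 1: the event.** Let $f$ be a polynomial of degree at most $p$. By the Markov brothers' inequality, $|f|$ is at least half its supremum on a subinterval of $I$ of relative length $1/(4p^2)$. This subinterval contains at least $\ell/(8p^2)$ of the $\omega_k$. Hence
$$\sup_{\omega\in I}|f(\omega)|^2\le\frac{32p^2}{\ell}\|f\|_2^2.\tag{6}$$

Let $\Pi$ be the projection onto the vectors $(f(\omega_k)U_k+f'(\omega_k))_{k\in I}$, and let $\Pi_0$ be the projection onto the vectors $(f(\omega_k))_{k\in I}$. Here $f$ and $f'$ range over polynomials of degree at most $p$. Put $\bar\sigma:=\max_{k\in I}\sigma_k$.

With probability at least $1-n^{-2}$, we have $|U_k|^2,|\xi_k|^2\le10L$ for all $k$, and every block satisfies
$$\|fU+f'\|_2^2\ge\tfrac14(\|f\|_2^2+\|f'\|_2^2)\quad\text{for all such }f,f',\tag{7}$$
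$$\|\Pi(\sigma\xi)\|_2\le C\bar\sigma\sqrt L,\qquad\|\Pi_0(\sigma^2(|\xi|^2-1))\|_2\le C\bar\sigma^2L,\qquad\ell/2\le\|\xi\|_2^2\le2\ell.\tag{8}$$

To verify this, let $\varphi_k\in\mathbb R^{p+1}$ contain the values at $\omega_k$ of an orthonormal polynomial basis. By (6), $\|\varphi_k\|^2\le32p^2/\ell$. Consider the independent vectors
$$(U_k\varphi_k,\varphi_k)\,\mathbf 1\{|U_k|^2\le10L\}.$$
Their squared norms are at most $CL^3/\ell$. By rotational symmetry of $U_k$, their second moment matrices sum to at least half the identity. For a sufficiently large $C_2$, the matrix Chernoff bound gives (7) with probability at least $1-n^{-4}$.

Given $U$, the variable $\|\Pi(\sigma\xi)\|_2^2$ is a sum of at most $2p+2$ independent exponential variables with means at most $\bar\sigma^2$. Bernstein's inequality gives the first bound in (8). It also bounds each of the $p+1$ coordinates of $\sum_k\varphi_k\sigma_k^2(|\xi_k|^2-1)$ by $C\bar\sigma^2(\sqrt L+L\max_k\|\varphi_k\|)\le C\bar\sigma^2\sqrt L$, which gives the second. The third is a chi-square bound. Each fails with probability at most $n^{-4}$, and there are at most $n$ blocks.

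**Step 2: most blocks are smooth.** We call $I$ *smooth* if there is an $s>0$ such that

(a) $s/2\le\Phi^{1/2}\le2s$ on $I$;

(b) each of $\tilde G/s$, $\tilde T/s$ and $\Phi/s^2$ is within $n^{-2}$ of a polynomial in $\omega$ of degree at most $p$, uniformly on $I$;

(c) every $k\in I$ is regular and satisfies $q(z_k)\ne0$.

Sub-blocks of a smooth block are smooth.

Suppose that $I$ satisfies (c), contains an anchor, and has load below $1/16$ for each of $\Phi$, $\tilde G$ and $\tilde T$. Put $s:=\Phi(z_I)^{1/2}$. Lemma 3(iv) gives (a). Using the anchor, it also gives $|\tilde G(z_I)|,|\tilde T(z_I)|\le2en^{34}s$. Since $2^{-p}\le n^{-41}$, it then gives (b). So $I$ is smooth.

By Lemma 3(i) and Proposition 1, each level has at most $CDL+CrL^5/\ell_*\le CrL^3$ blocks that are not smooth. This has two consequences:

- The frequencies that lie in no smooth block have measure at most $CrL^3\ell_*/n\le CrL^7/n$.
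- There are at most $CrL^4$ maximal smooth blocks, since each is the root or a child of a block that is not smooth.

**Step 3: estimation on a smooth block.** By (1), we have $\rho=fU+f'+\Delta+\sigma\xi$ on $I$. Here $f$ and $f'$ are the polynomials approximating $\tilde G$ and $\tilde T$, and $\|\Delta\|_2\le s$.

By (8), $\|\Pi(\Delta+\sigma\xi)\|_2\le Cs\sqrt L$. Then (7) gives $\|\hat g_I-f\|_2\le Cs\sqrt L$, and (6) yields
$$\sup_I|\hat g_I-\tilde G|\le CsL^{3/2}/\sqrt\ell.\tag{9}$$

The least squares residual is $e_I=\sigma\xi+\Delta'$ with $\|\Delta'\|_2\le Cs\sqrt L$. By (8), $\|e_I\|_2^2/\ell$ is within a constant factor of $s^2$. Furthermore,
$$\big\||e_I|^2-|\sigma\xi|^2\big\|_2\le(2\|\sigma\xi\|_\infty+\|\Delta'\|_\infty)\|\Delta'\|_2\le Cs^2L.$$
By (8) and (b), $\hat\phi_I$ is therefore within $Cs^2L$ in norm of the polynomial approximating $\Phi$. Applying (6),
$$\sup_I|\hat\phi_I-\Phi|\le Cs^2L^2/\sqrt\ell.\tag{10}$$

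**Step 4: selection.** Let $\omega$ lie in the maximal smooth block $I_{i^*}$. Then $I_0,\dots,I_{i^*}$ are smooth, and $\hat s^2$ is within a constant factor of $\Phi(e^{i\omega})$. For a sufficiently large $C_3$, (9) gives $|\hat g_{I_i}-\tilde G|\le\hat sR_i$ at $\omega$ for all $i\le i^*$.

The radii $R_i$ decrease, so $i^*$ passes the test in step 4 of Algorithm 2. The selected index is thus at least $i^*$, and $|\hat G-G|\le3\hat sR_{i^*}$. In the same way, (10) gives $|\hat\Phi-\Phi|\le3\hat s^2R_{i^*}$.

On a maximal smooth block with $\ell$ indices, the integrand of $\mathcal L$ is hence at most $CL^4/\ell$. The block has length $\pi\ell/N$, so it contributes at most $CL^4/n$. With Step 2,
$$\mathcal L\le CrL^4\cdot L^4/n+CrL^7/n\le CrL^8/n.\qquad∎$$

### A.8 Proof of Corollary 1

We work on the event of Theorem 1 and put $\varepsilon:=rL^8/n$. Extend $\hat G$ and $\hat\Phi$ to the whole circle by conjugate symmetry. Let $\Psi:=|G|^2+\Phi$, $\hat\Psi:=|\hat G|^2+\hat\Phi$ and $\psi:=\log\Psi$.

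Let $\chi:=|\hat G-G|/\Phi^{1/2}+|\hat\Phi/\Phi-1|$. The set $\{\chi>1/10\}$ has measure at most $C\varepsilon$. Outside it, $\chi$ has integral at most $C\sqrt\varepsilon$, and
$$|\log\hat\Psi-\psi|+|\hat G\hat\Psi^{-1/2}-G\Psi^{-1/2}|\le C\chi.\tag{11}$$
With the convention $0/0=0$, both $\hat G\hat\Psi^{-1/2}$ and $G\Psi^{-1/2}$ are bounded by $1$ everywhere.

**The logarithm.** The function $\Psi$ has degree at most $4r$. Hence $\psi$ equals its mean $\psi_0$ plus at most $8r$ terms $\pm\log|1-\zeta e^{-i\omega}|$ with $|\zeta|\le1$. Each term exceeds $t$ in absolute value on a set of measure at most $Ce^{-t}$. Therefore,
$$\|\psi-\psi_0\|_1\le Cr,\qquad\int(|\psi-\psi_0|-8rL)_+\le Cr/n.$$
By (11), a median $\hat m$ of $\log\hat\Psi$ is within $Cr$ of $\psi_0$. Let $\hat\psi$ be $\log\hat\Psi$ clipped to $[\hat m-9rL,\hat m+9rL]$. This interval contains $[\psi_0-8rL,\psi_0+8rL]$, because a small $c_0$ forces $n$ to be large. Consequently,
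$$\|\hat\psi-\psi\|_1\le C(\sqrt\varepsilon+rL\varepsilon)\le C\epsilon_n/L.\tag{12}$$

**The phase.** For a real function $f=\sum_jf_je^{-ij\omega}$, put $\mathcal Pf:=f_0/2+\sum_{j\ge1}f_jz^{-j}$. Then $O=\exp(\mathcal P\psi)$.

Since the spectral radius of $A$ is at most $1$, the rational function $W:=G/O$ is analytic in $|z|>1$ and at infinity. On the circle, $W=G\Psi^{-1/2}\exp(-i\,\mathrm{Im}\,\mathcal P\psi)$, so $|W|\le1$. The coefficients of $W$ as a power series in $z^{-1}$ are thus its Fourier coefficients.

Define $\hat W:=\hat G\hat\Psi^{-1/2}\exp(-i\,\mathrm{Im}\,\mathcal P\hat\psi)$. By (12) and Kolmogorov's inequality,
$$\int\min\{1,|\mathrm{Im}\,\mathcal P(\hat\psi-\psi)|\}\le C\epsilon_n.$$
Together with (11), this gives $\|\hat W-W\|_1\le C\epsilon_n$.

**The estimate.** Let $\hat W_+:=\sum_{j\ge0}\hat W_jz^{-j}$, and let $\hat\beta_j$ be the coefficients of $\exp(\mathcal P\hat\psi)\hat W_+$. With $V:=\exp(\mathcal P(\hat\psi-\psi))$, the error series equals
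$$(V-1)G+V(\hat W_+-W)O.$$
The first $K$ coefficients of $V-1$ have $\ell_1$ norm at most $e^{CK\epsilon_n}-1\le CK\epsilon_n$. Those of $\hat W_+-W$ also have $\ell_1$ norm at most $CK\epsilon_n$. The first $K$ coefficients of $O$ have $\ell_2$ norm $\Gamma_K$. Those of $G=WO$ have $\ell_2$ norm at most $\Gamma_K$, since multiplication by $W$ is a causal contraction. Young's convolution inequality completes the proof. ∎

## B Additional Results

### B.1 Lower Bound

*Proof of Theorem 2.* Consider $y_t=\sum_{j=1}^r\beta_ju_{t-j}+\nu_t$ with standard Gaussian $\nu_t$ and $u_t:=0$ for $t<0$. This is an instance of Setting 1 of the stated form. Write it as $y=X\beta+\nu$, and draw $\beta\sim\mathcal N(0,I/n)$. The posterior is Gaussian with covariance $(nI+X^\top X)^{-1}$.

Fix $\omega$. One of the vectors $(\cos j\omega)_{j\le r}$ and $(-\sin j\omega)_{j\le r}$ has squared norm at least $r/2$; call it $v$. Then $v^\top\beta$ is the real or imaginary part of $G(e^{i\omega})$. By the Cauchy–Schwarz inequality, its posterior variance $V$ satisfies
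$$V\ge\frac{\|v\|^4}{n\|v\|^2+\|Xv\|^2}.$$
Since $\mathbb E\|Xv\|^2\le n\|v\|^2$, we have $V\ge r/(6n)$ with probability at least $1/2$.

A Gaussian variable with variance $V$ is at distance at least $\sqrt V/2$ from any given point with probability at least $1/2$. Hence
$$\mathbb E\min\{1,|\hat G(e^{i\omega})-G(e^{i\omega})|^2\}\ge\tfrac14\min\{1,r/(24n)\}.$$
Integrate over $\omega$, and bound the average over $\beta$ by the worst case. ∎

### B.2 Necessity of Truncation

Let $\Phi\equiv1$, $h=0$ and $x_0=0$. Compare the systems $G_0=0$ and $G_1=\varepsilon/(z-1)$. For fixed $n$, the total variation distance between the laws of the data tends to zero with $\varepsilon$. However, $\int_0^\pi|G_1-G_0|^2=\infty$ for every $\varepsilon>0$, so no estimate is at finite $L^2$ distance from both. For small $\varepsilon$, every estimator therefore has infinite untruncated loss with probability at least $1/3$ on one of the two systems.
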